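# Lagrange Multipliers as Fixed Points: A Short Proof for Non-C¹ Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How short can the existence proof for Lagrange multipliers be when the constraints are not C¹? Hurwicz and Richter proved that multipliers exist under their Jacobian Criterion, provided the maximand and constraints are differentiable at the maximizer and the equality constraints are continuous near it. We give:

a) A proof of this theorem from Brouwer's theorem and compactness alone. It uses no implicit function, theorem of the alternative, separating hyperplane, or matrix inverse.

b) The same proof for inequality constraints alone, when maximand and constraints are only Gâteaux differentiable in a common dense set of directions.

c) A proof that the theorem implies Brouwer's, so that its one topological ingredient is unavoidable.

The last section compares the argument with those of Halkin, Michel, Blot, and Yilmaz.

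## I Introduction

The main existence theorem of Hurwicz and Richter [7, Theorem 1] removes the C¹ hypothesis from the Lagrange multiplier rule. Under a condition on the Jacobian, it asks only for differentiability at the maximizer, together with local continuity of the equality constraints.

The proofs we know, theirs and later ones, have two stages. Convex duality shows that, if there are no multipliers, some direction improves the linearized problem. A fixed point argument, often packaged as an implicit function theorem, then corrects that direction so that the equalities hold exactly.

We show that the first stage can be dropped if the fixed point is sought among the multipliers. Given trial multipliers, take a small step along the gradient of the Lagrangean, and record how far each requirement is from being met. One requirement is that the maximand increase, so at a maximum this record is never zero. Normalize it and use it as the new multiplier vector. At a fixed point, one inner product shows that the gradient of the Lagrangean is nearly zero.

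The paper is arranged as follows.

- **II** fixes notation.
- **III** proves the one lemma we need.
- **IV** deduces all three parts of the theorem. This completes the main proof.
- **V** adds short proofs of the companion results in [7].
- **VI** recalls a proof of Brouwer's theorem and derives that theorem from the multiplier theorem.
- **VII** gives credits and comparisons.

## II Notation and Terminology

Norms are Euclidean. The vector inequalities $\geqq$ and $>$ hold componentwise, $y^+$ has components $\max\{y_i,0\}$, and $e=(1,\dots,1)$.

The matrix of partial derivatives of $F$ at $\bar u$ is $F'(\bar u)$. *Differentiable* means Fréchet differentiable. We call $F$ *Gâteaux differentiable at $\bar u$ in the direction $z$* if $F'(\bar u)$ exists and
$$\frac{F(\bar u+tz)-F(\bar u)}{t}\to F'(\bar u)z\qquad\text{as } t\downarrow 0 .$$

Either type of constraint may be absent. The terms and conditions that refer to it are then deleted.

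**Brouwer's Theorem.** *Every continuous map of the closed unit ball of $\mathbb R^N$ into itself has a fixed point.*

## III Constrained Maximization

Let $U\subseteq\mathbb R^n$ be open. We maximize $f:U\to\mathbb R$ subject to $g\geqq0$ and $h=0$, where $g:U\to\mathbb R^m$ and $h:U\to\mathbb R^k$. Translating, we take the maximizer to be $\bar u=0$.

As in [7], the constraint $g^i$ is *binding* if $0$ is a boundary point of $\{u: g^i(u)\geqq 0\}$. We write $g_I$ for the vector of the $p$ binding constraints. The others hold throughout a neighborhood of $0$.

*Lagrange multipliers* are vectors $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^k$ such that
$$f'(0)+\lambda^Tg'(0)+\mu^Th'(0)=0,\qquad \lambda\geqq0,\qquad \lambda_i=0\text{ for nonbinding }g^i. \tag{1}$$

In the following lemma, which is a rule of Fritz John type, $\varphi$ will stand for $(f,g_I)$.

**Lemma.** *Let $U$ be a neighborhood of $0$, and let $\varphi:U\to\mathbb R^q$ and $h:U\to\mathbb R^k$, with $q\geqq1$ and $h(0)=0$. Suppose that*
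$$\text{no } u\in U\text{ satisfies both }\varphi(u)>\varphi(0)\text{ and }h(u)=0. \tag{2}$$
*Assume one of the following:*

*i) $\varphi$ and $h$ are differentiable at $0$, and $h$ is continuous near $0$;*

*ii) $h$ is absent, and $\varphi$ is Gâteaux differentiable at $0$ in a dense set of directions.*

*Put $A=\varphi'(0)$ and $B=h'(0)$. Then there is a unit vector $(\lambda,\mu)$ with $\lambda\geqq0$ and $A^T\lambda+B^T\mu=0$.*

**Proof.** (i) For $w=(\lambda,\mu)$ in the closed unit ball $D$ of $\mathbb R^q\times\mathbb R^k$, write
$$x=x(w)=A^T\lambda+B^T\mu .$$
Fix $\varepsilon>0$. These vectors $x$ form a bounded set. So we can choose $t>0$ such that, for all of them, $tx$ lies in a ball in $U$ on which $h$ is continuous, and
$$\|\varphi(tx)-\varphi(0)-tAx\|<t\varepsilon,\qquad \|h(tx)-tBx\|<t\varepsilon. \tag{3}$$
Define a continuous map on $D$ by
$$v(w)=\Big((\varepsilon e-Ax)^+,\ -\frac{h(tx)}{t}\Big). \tag{4}$$
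It never vanishes. Indeed, $v(w)=0$ would give $h(tx)=0$ and $Ax\geqq\varepsilon e$, hence $\varphi(tx)>\varphi(0)$ by (3), contrary to (2).

By Brouwer's Theorem, some $w\in D$ satisfies $w=v(w)/\|v(w)\|$. Thus $\|w\|=1$, and $\lambda$ is a positive multiple of $(\varepsilon e-Ax)^+$. In particular $\lambda\geqq0$, and $\lambda_i=0$ wherever $\varepsilon e-Ax$ is negative. Using (3) for $h$,
$$
\begin{aligned}
0<w\cdot v(w)&=\lambda\cdot(\varepsilon e-Ax)-\mu\cdot h(tx)/t\\
&\leqq (q+1)\varepsilon-\lambda\cdot Ax-\mu\cdot Bx\\
&=(q+1)\varepsilon-\|x\|^2 .
\end{aligned}\tag{5}
$$
So the minimum of $\|x(w)\|^2$ on the compact set $\{\|w\|=1,\ \lambda\geqq0\}$ is less than $(q+1)\varepsilon$. Since $\varepsilon$ was arbitrary, that minimum is $0$.

(ii) Delete $h$, $\mu$, $t$, and (3). Only the nonvanishing of $v$ needs a new reason. If $v(w)=0$, the open set $\{z:Az>0\}$ is nonempty, so it contains a direction $z$ of Gâteaux differentiability. Then $\varphi(sz)>\varphi(0)$ for small $s>0$, contrary to (2). ∎

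## IV The Jacobian Criterion Is Sufficient

**The Jacobian Criterion** [7, Section IV]. Put $G=g_I'(0)$ and $H=h'(0)$. The Criterion holds if at least one of the following is true:

a) $\operatorname{rank}H=k$, and some $\xi\in\mathbb R^n$ satisfies $G\xi>0$ and $H\xi=0$;

b) $\{G^T\lambda+H^T\mu:\ \lambda\in\mathbb R^p_+,\ \mu\in\mathbb R^k\}=\mathbb R^n$.

**Theorem 1** (Hurwicz and Richter). *Let $0$ maximize $f$ on $U$ subject to $g\geqq0$ and $h=0$. Multipliers satisfying (1) exist in each of the following cases.*

*A) (Equalities and inequalities.) The functions $f,g,h$ are differentiable at $0$, $h$ is continuous near $0$, and the Jacobian Criterion holds.*

*B) (Inequalities.) The function $h$ is absent, $f$ and $g$ are Gâteaux differentiable at $0$ in a common dense set of directions, and the Jacobian Criterion holds.*

*C) (Equalities.) The function $g$ is absent, $f$ and $h$ are differentiable at $0$, $h$ is continuous near $0$, and $\operatorname{rank}H=\min\{k,n\}$.*

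**Proof.** Part (C) is a case of part (A): rank $k$ gives (a) with $\xi=0$, and rank $n$ gives (b).

For (A) and (B), give the nonbinding constraints zero multipliers, and shrink $U$ so that they hold throughout it. Under (b), the vector $-f'(0)^T$ has the form $G^T\lambda+H^T\mu$, and we are done.

Assume (a). By maximality, $\varphi=(f,g_I)$ satisfies (2). The Lemma gives $(\lambda_0,\lambda,\mu)\ne0$ with $\lambda_0\geqq0$, $\lambda\geqq0$, and
$$\lambda_0f'(0)+\lambda^TG+\mu^TH=0. \tag{6}$$
Suppose $\lambda_0=0$. Multiplying (6) by $\xi$ gives $\lambda^TG\xi=0$, so $\lambda=0$. The rank condition then gives $\mu=0$, a contradiction. Hence $\lambda_0>0$, and dividing (6) by $\lambda_0$ yields (1). ∎

**Remark (i).** Part (B) applies when $g$ is Gâteaux differentiable in a dense set of directions and $f$ in all directions. That is the explicit statement in [7, Theorem 1.B]. The accompanying statement there in terms of function classes must be read with a *common* dense set, as its proof requires. With separate sets it is false.

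To see this, consider lines through the origin of $\mathbb R^2$. Let $g=u_2-u_1^2$ on the vertical axis and the lines of rational slope, and $g=-1$ elsewhere. Let $f=0$ on the lines of nonzero rational slope, and $f=u_1$ elsewhere. Each function is Gâteaux differentiable in a dense set of directions that includes the axes. Condition (a) holds, and $f$ vanishes on the constraint set. Yet $f'(0)=(1,0)$ and $g'(0)=(0,1)$, so there is no multiplier.

**Remark (ii).** A remark in [7] weakens the continuity hypothesis of part (C) to continuity in some of the variables. That refinement is not part of their Theorem 1, and we do not prove it.

## V Minimality and the Path Criterion

Nothing in this section is needed for Theorem 1. The first result is the content of [7, Theorem 2].

**Proposition 1.** *Let $G$ and $H$ be matrices satisfying neither (a) nor (b). Then there are quadratic constraints $g,h$ vanishing at $0$, with $g'(0)=G$ and $h'(0)=H$, and a linear $f$ that has a constrained maximum at $0$ but no multipliers.*

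**Proof.** There is $(\lambda,\mu)\neq0$ with $\lambda\geqq0$ and $G^T\lambda+H^T\mu=0$. This is clear if $\operatorname{rank}H<k$. Otherwise (a) fails for lack of a $\xi$, and the Lemma applies to the linear maps $Gu$ and $Hu$. Put
$$g(u)=Gu-\|u\|^2\lambda,\qquad h(u)=Hu-\|u\|^2\mu .$$
A feasible $u$ satisfies
$$0\leqq\lambda\cdot g(u)+\mu\cdot h(u)=-(\|\lambda\|^2+\|\mu\|^2)\|u\|^2,$$
so $u=0$. Take $f(u)=-\gamma\cdot u$, with $\gamma$ outside the cone in (b). ∎

The second result is the content of [7, Theorems 3–6]. Its proof is the known polar cone argument of Gould and Tolle [5], with the test function of [14, Theorem 1.30]. We claim no novelty for it.

Enter each equality as the pair $\pm h^j\geqq0$. If either member is nonbinding, then $h^j$ has a local extremum at $0$, so its gradient vanishes and no multiplier is lost. Let $C\ni0$ be the constraint set. Let $K$ be its tangent cone, the set of limits of $u^\nu/t_\nu$ with $u^\nu\in C$ and $t_\nu\downarrow0$. Put $L=\{z:Gz\geqq0\}$.

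**Proposition 2.** *Let $g$ have partial derivatives at $0$. Multipliers exist for every $f$ that is differentiable at $0$ and maximized on $C$ there if and only if $L$ lies in the closed convex hull of $K$.*

**Proof.** Write $K^\circ=\{y: y\cdot z\leqq0\text{ for all }z\in K\}$. The gradient of any such $f$ lies in $K^\circ$, by taking limits of difference quotients.

Conversely, given $y\in K^\circ$, let $f(u)=\min\{y\cdot u,0\}$ on $C$ and $f(u)=y\cdot u$ elsewhere. This $f$ is maximized on $C$ at $0$. Every limit point of $u/\|u\|$, as $u\to0$ in $C$, lies in $K$. Hence $f(u)-y\cdot u=o(\|u\|)$, and $f$ is differentiable at $0$ with gradient $y$.

By Farkas' Lemma, $L^\circ=\{-G^T\lambda:\lambda\geqq0\}$. So multipliers always exist exactly when $K^\circ\subseteq L^\circ$, that is, when $L\subseteq K^{\circ\circ}$. By the bipolar theorem, $K^{\circ\circ}$ is the closed convex hull of $K$. ∎

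## VI Appendix

The only substantial theorem quoted in Sections III and IV is Brouwer's. We recall the proof of Milnor [13] and Rogers [16], which shows that neither convex duality nor a non-C¹ implicit function theorem is concealed in it.

**Proof of Brouwer's Theorem.** Suppose a continuous $\Phi:D\to D$ has no fixed point, where $D$ is the closed unit ball of $\mathbb R^N$. After uniform approximation and a slight rescaling, we may assume that $\Phi$ is polynomial and maps $D$ into its interior.

Let $r(w)$ be the point where the ray from $\Phi(w)$ through $w$ meets the unit sphere. By the quadratic formula, $r$ is smooth near $D$. It fixes every point of the sphere. Put $\psi(w)=r(w)-w$ on $D$ and $\psi=0$ outside $D$. Then $\psi$ is Lipschitz.

For small $s>0$, the map $w\mapsto w+s\psi(w)$ is a bijection of $\mathbb R^N$, by the contraction principle. It fixes every point outside the open ball, so it maps the open ball onto itself, with positive Jacobian determinant. By change of variables,
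$$\int_D\det\big(\mathrm{Id}+s\psi'(w)\big)\,dw=\operatorname{vol}D .$$
The left side is a polynomial in $s$, so the identity also holds at $s=1$. But there the integrand is $\det r'(w)$, which vanishes because $\|r\|\equiv1$. This is a contradiction. ∎

Conversely, any proof of Theorem 1 is within a few lines of being a proof of Brouwer's Theorem.

**Proposition 3.** *Theorem 1.C implies Brouwer's Theorem.*

**Proof.** Let $\Phi:D\to D$ be continuous with no fixed point, and let $P(y)=y/\max\{1,\|y\|\}$. On $\mathbb R\times\mathbb R^N$ define
$$h(s,y)=y-s^2\,\Phi\big(P(y/s^2)\big)\quad(s\ne0),\qquad h(0,y)=y .$$
Since $\|h(s,y)-y\|\leqq s^2$, the map $h$ is continuous, and it is differentiable at the origin with Jacobian $(0\ \ \mathrm{Id})$ of rank $N$.

A zero of $h$ with $s\neq0$ would make $y/s^2$ a fixed point of $\Phi$. So the origin is the only feasible point, and it maximizes $f(s,y)=s$. But $f'(0)$ is not a combination of the rows of $(0\ \ \mathrm{Id})$, contradicting Theorem 1.C. ∎

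## VII Historical Comments and Comparisons

**The results.** Multiplier rules of the form (6) go back to John [8] and, for mixed constraints, to Mangasarian and Fromovitz [9]. Condition (a) and the passage from (6) to (1) are from [9]. Halkin [6] obtained the rule for functions continuous near the optimum and differentiable only there. Hurwicz and Richter [7], and later Blot [1], require local continuity only of the equality constraints. Our contribution is the proof of the Lemma, not its statement.

**Earlier proofs.** Halkin derives an implicit function theorem from Brouwer's Theorem. Hurwicz and Richter combine such a theorem with a theorem of the alternative, and Blot combines it with Farkas' Lemma.

The simplest earlier proof we know is that of Michel [12], as presented and extended by Yilmaz [18]. It needs no implicit function. It introduces a convex set of linearized values and supposes that $0$ is interior to it. It then solves $2k$ linearized systems, builds a self-map of the convex hull of their solutions, and obtains a better feasible point from a fixed point. Finally it takes a supporting hyperplane at $0$ and checks the signs of its coefficients.

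| Ingredient | Hurwicz–Richter, Blot | Michel, Yilmaz | Here |
|---|---|---|---|
| Fixed point theorem | yes | yes | yes |
| Implicit function theorem | yes | no | no |
| Solving the linearized equalities | yes | yes | no |
| Separation or theorem of the alternative | yes | yes | no |

One can shorten Michel's argument by using a right inverse of $H$, but both of the last two ingredients remain. Here the single map (4) does their work. Its positive part supplies the signs, its normalization supplies nontriviality, and (5) supplies the multiplier equation. The Lemma also needs no separate case for dependent equality gradients.

The short proofs of McShane [11], Brinkhuis and Protasov [2], and May [10] avoid Brouwer's Theorem. They assume C¹ data, so they do not yield Theorem 1.

**Borrowed ideas.** Reading normalized constraint violations as multipliers is the idea of McShane's penalty proof [11]. He finds his trial point by minimization, which requires derivatives near the optimum. We find ours by a fixed point, which does not.

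Self-maps built from positive parts are familiar from Nash [15], and the reading of (4) as an excess demand comes from equilibrium theory, as in Gale [4]. Applying Brouwer's Theorem to a normalized nonvanishing vector field is a standard device [3, §9.1]. Proposition 3 is in the spirit of Uzawa's derivation of Brouwer's Theorem from the existence of competitive equilibrium [17]. We have not found these devices combined, as in (4) and (5), to prove a multiplier rule.
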